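\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbf{X}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\norm}[1]{\lVert #1\rVert_\infty}

\title{A Short Proof that KL-Entropy-Regularized RL\\ with a Generative Model is Minimax Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{kozuno} proved that mirror descent value iteration (MDVI), a model-free algorithm without variance reduction, finds an $\varepsilon$-optimal policy from a nearly minimax-optimal number of samples. We give a short, self-contained proof of both of their theorems, for the same algorithm and parameter settings. It uses one concentration event and one induction. It also gives explicit constants and widens the range of valid $\varepsilon$ in each theorem by the square root of the effective horizon.
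\end{abstract}

\section{Introduction}

A generative model of a Markov decision process (MDP) returns an independent next state for any requested state-action pair. With $X$ states, $A$ actions, and effective horizon $H$, the minimax number of requests needed to find an $\varepsilon$-optimal policy is $H^3XA/\varepsilon^2$, up to logarithmic factors. \citet{kozuno} showed that this rate is attained by MDVI, that is, by value iteration with Kullback--Leibler (KL) and entropy regularization. They proved one theorem for a non-stationary policy built from the iterates and another for the last policy.

Their proof makes two passes over the run of the algorithm. The first uses the Azuma--Hoeffding inequality to show that the values and policies are roughly optimal. The second conditions on this outcome and applies Bernstein's inequality. It then converts variances of the optimal value into variances of the learned policies' values, and sums these with a Bellman equation for the variance of a non-stationary return. In all, there are four concentration events, and the last policy needs an error propagation analysis of its own.

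In this paper, we prove both theorems in a single pass. Three changes make this possible.

First, every function of interest is compared with the running average of the value iterates. The optimal value, the values of both output policies, and the current iterate then satisfy one-step inequalities of the same form. We never unroll them, so no products of transition matrices appear.

Second, all these inequalities are solved by one explicit quadratic function of the optimal value, which absorbs the variance term for every action. Hence no rough bounds on the policies and no variance Bellman equation are needed.

Lastly, the Bernstein bound supplies its own hypothesis. If the past iterates lie within about $\sqrt H$ of the optimal value, it places the next iterate there too. This induction replaces the Azuma--Hoeffding pass, and it is the reason that the range of $\varepsilon$ grows.

\section{Related work}

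\paragraph{Learning with a generative model}
Model-based algorithms attain the minimax rate \citep{azar,agarwal,li}. \citet{zurek} give upper and lower bounds that match up to constants for non-adaptive sampling, which is how MDVI samples. Model-free algorithms based on variance reduction attain the rate as well \citep{sidford,chen}. These results concern other algorithms and do not imply the theorems below.

\paragraph{Regularization in MDPs}
MDVI is due to \citet{geist} and \citet{vieillard}, and the latter work shows that KL regularization averages errors. The use of a non-stationary output policy goes back to \citet{scherrer}. From \citet{kozuno} we keep the averaging identity \eqref{eq:average} and the idea of controlling the last policy through the difference of consecutive iterates. \citet{kitamura} carry the analysis of the non-stationary policy over to linear MDPs, and \citet{liu} apply a variant without entropy regularization to constrained MDPs. We know of no earlier simplification of the proof of the two theorems.

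\paragraph{Total variance}
The total variance technique is due to \citet{azar} and \citet{lattimore}. It is known that the variance of the \emph{optimal} value can be summed along an \emph{arbitrary} policy; see \citet[Proposition~4.1]{wang} for stationary policies, and \citet{dubins} for the underlying fact about bounded supermartingales. Closest to our Lemma~\ref{lem:tv} is \citet[Section~3.2]{chen}, whose algorithm certifies its policy with an explicit function satisfying an inequality like \eqref{eq:barrier} for all actions. We claim no novelty for this device, and we prove the version that we use. Lemma~\ref{lem:noise} uses the standard exponential-moment argument behind the inequality of \citet{freedman}, as in \citet{beygelzimer}.

\paragraph{Range of valid $\varepsilon$}
\citet{kozuno} require $\varepsilon\le1/\sqrt H$ for the non-stationary policy and $\varepsilon\le1/H$ for the last policy, and they ask whether these limits are artifacts of their analysis. We obtain $\varepsilon\le1$ and $\varepsilon\le1/\sqrt H$, respectively. Other algorithms cover the full range up to $H$ \citep{li,chen}; we do not prove this for MDVI.

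\section{Preliminaries}

Let $[N]:=\{1,\dots,N\}$. The MDP has a state space $\X$ of size $X$, an action space $\A$ of size $A$, a reward $r:\X\times\A\to[-1,1]$, a transition kernel $P$, and a discount factor $\gamma\in[0,1)$. We put $H:=1/(1-\gamma)$ and fix $\delta\in(0,1)$.

Operations and inequalities on functions are point-wise, and scalars are identified with constant functions. For $v\in\R^{\X}$, define two functions on $\X\times\A$ by
\[
(Pv)(x,a):=\sum_yP(y|x,a)v(y),\qquad \sigma(v):=\sqrt{P(v^2)-(Pv)^2}.
\]
For $q\in\R^{\X\times\A}$ and a policy $\pi$, the functions $\pi q$ and $\max_aq$ map $x$ to $\sum_a\pi(a|x)q(x,a)$ and $\max_aq(x,a)$. They satisfy
\begin{equation}\label{eq:nonexp}
|\pi q-\pi q'|\le\max_a|q-q'|,\qquad |\max_aq-\max_aq'|\le\max_a|q-q'|.
\end{equation}
The value of a stationary policy $\pi$ solves $v^\pi=\pi(r+\gamma Pv^\pi)$, and the optimal value solves $v^*=\max_a(r+\gamma Pv^*)$. Both take values in $[-H,H]$.

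\section{Mirror Descent Value Iteration and Main Results}

For a KL coefficient $\tau$ and an entropy coefficient $\kappa$, let $\alpha:=\tau/(\tau+\kappa)$ and $\beta:=1/(\tau+\kappa)$. The theorems of \citet{kozuno} concern the limit $\beta\to\infty$ with $\alpha\in[0,1)$ fixed, which is the following algorithm. Remark~\ref{rem:beta} treats finite $\beta$.

\paragraph{Algorithm $\texttt{MDVI}(\alpha,K,M)$}
Start from $s_0=0$ and $w_0=v_0=0$. In round $k=1,\dots,K$, draw fresh independent samples $(y_{k,m,x,a})_{m=1}^M$ from $P(\cdot|x,a)$ for every $(x,a)$, and set
\begin{gather*}
q_k(x,a)=r(x,a)+\frac\gamma M\sum_{m=1}^Mv_{k-1}(y_{k,m,x,a}),\\
s_k=q_k+\alpha s_{k-1},\qquad w_k=\max_as_k,\qquad v_k=w_k-\alpha w_{k-1}.
\end{gather*}
Return $(\pi_k)_{k=0}^K$, where $\pi_k$ is greedy for $s_k$, that is, $\pi_ks_k=w_k$.

\paragraph{Main Theoretical Results}
Let $\pi_k'$ be the policy that plays $\pi_k,\pi_{k-1},\dots,\pi_1$ for one step each and then plays $\pi_0$ forever. Thus $v^{\pi_0'}=v^{\pi_0}$ and $v^{\pi_k'}=\pi_k(r+\gamma Pv^{\pi_{k-1}'})$.

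\begin{theorem}\label{thm:nonstat}
Let $\varepsilon\in(0,1]$, $c_1=16$, and $c_2=64^2$. Run \texttt{MDVI} with
\[
\alpha=\gamma,\qquad
K=\Big\lceil\frac3{1-\alpha}\log\frac{c_1H}\varepsilon+2\Big\rceil,\qquad
M=\Big\lceil\frac{c_2H^2}{\varepsilon^2}\log\frac{16KXA}\delta\Big\rceil.
\]
Then $\norm{v^*-v^{\pi_K'}}\le\varepsilon$ with probability at least $1-\delta/4$. The number of samples is $KMXA=\tO(H^3XA/\varepsilon^2)$.
\end{theorem}

\begin{theorem}\label{thm:last}
Let $\varepsilon\in(0,1/\sqrt H]$, $c_3=16$, and $c_4=64^2$. Run \texttt{MDVI} with
\[
\alpha=1-(1-\gamma)^2,\qquad
K=\Big\lceil\frac5{1-\alpha}\log\frac{c_3H}\varepsilon+2\Big\rceil,\qquad
M=\Big\lceil\frac{c_4H}{\varepsilon^2}\log\frac{16KXA}\delta\Big\rceil.
\]
Then $\norm{v^*-v^{\pi_K}}\le\varepsilon$ with probability at least $1-\delta/4$. The number of samples is $KMXA=\tO(H^3XA/\varepsilon^2)$.
\end{theorem}

Here $\tO$ hides logarithmic factors. These statements contain Theorems~1 and~2 of \citet{kozuno}, which have narrower ranges of $\varepsilon$ and success probabilities $1-3\delta/4$ and $1-\delta$.

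\section{Proofs of the Main Results}

\paragraph{Notation.}
The sampling error of round $k$ is $e_k:=q_k-r-\gamma Pv_{k-1}$. Bars denote running averages (with $0^0=1$):
\[
\bar s_k:=(1-\alpha)s_k,\qquad \bar w_k:=(1-\alpha)w_k,\qquad \bar e_k:=(1-\alpha)\sum_{j=1}^k\alpha^{k-j}e_j.
\]
We also put
\[
\iota:=\log\frac{16KXA}\delta,\quad \eta:=\sqrt{\frac\iota M},\quad \bar\eta:=\eta\sqrt{1-\alpha},\quad \rho:=\frac{1+\alpha}2,\quad \psi:=\gamma\sigma(v^*)+\sqrt H.
\]
The settings of both theorems satisfy
\begin{equation}\label{eq:standing}
\gamma\le\alpha<1\qquad\text{and}\qquad\eta\le\frac1{64H},
\end{equation}
and the lemmas assume nothing else. Note that $1/2\le\rho<1$, $\alpha\le\rho^2$, and $\rho-\gamma\ge1/(2H)$. In both theorems, the choice of $K$ gives
\begin{equation}\label{eq:K}
\rho^K\le e^{-(1-\alpha)K/2}\le\Big(\frac\varepsilon{16H}\Big)^{3/2}\le\frac\varepsilon{64H}.
\end{equation}

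\subsection{Proof of Theorem~\ref{thm:nonstat} (Near-optimality of the Non-stationary Policy)}

We begin by comparing each function of interest with $\bar w_k$. The following lemma is proven in Appendix~\ref{app:prop}.

\begin{lemma}[Error Propagation]\label{lem:prop}
For every $k\in[K]$ and $u\in\R^{\X}$,
\begin{align}
|v^*-\bar w_k|&\le\max_a\big(\gamma P|v^*-\bar w_{k-1}|+|\bar e_k|+\alpha^k\big),\label{eq:opt}\\
|\pi_k(r+\gamma Pu)-\bar w_k|&\le\max_a\big(\gamma P|u-\bar w_{k-1}|+|\bar e_k|+\alpha^k\big),\label{eq:pol}\\
|v_k-\bar w_k|&\le\max_a\big(\gamma P|v_{k-1}-\bar w_{k-1}|+|e_k|+|\bar e_k|+\alpha^k\big).\label{eq:iter}
\end{align}
\end{lemma}

The errors will be bounded by multiples of $\psi$. Although $\psi$ can be of order $H$, it accumulates only to order $H^{3/2}$, whichever actions attain the maxima. This is the next lemma, proven in Appendix~\ref{app:tv}.

\begin{lemma}[Total Variance]\label{lem:tv}
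Let $\theta,b\ge0$ be scalars.
\begin{enumerate}
\item[(a)] If $d_0,\dots,d_n\in\R^{\X}$ satisfy $d_0\le H$ and $d_k\le\max_a(\gamma Pd_{k-1}+\theta\psi+2\rho^k)$ for all $k\in[n]$, then $d_n\le3\theta H^{3/2}+4H\rho^n$.
\item[(b)] If $d\in\R^{\X}$ satisfies $d\le\max_a(\gamma Pd+\theta\psi+b)$, then $d\le3\theta H^{3/2}+Hb$.
\end{enumerate}
\end{lemma}

Call the iterate $v_j$ \emph{accurate} if $\norm{v_j-v^*}\le\sqrt H+8H\rho^j$. Accurate iterates produce small errors. This is the only probabilistic step, and it is proven in Appendix~\ref{app:noise}.

\begin{lemma}[Concentration]\label{lem:noise}
There is an event $\cE$ of probability at least $1-\delta/4$ on which the following holds for every $k\in[K]$. If $v_0,\dots,v_{k-1}$ are accurate, then
\[
|e_k|\le2\eta\psi+\rho^k/2\qquad\text{and}\qquad|\bar e_k|\le2\bar\eta\psi+\rho^k/2.
\]
\end{lemma}

Conversely, small errors produce accurate iterates, so the three lemmas close into an induction.

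\begin{lemma}\label{lem:main}
On $\cE$, for every $n\in\{0,\dots,K\}$, the iterate $v_n$ is accurate, and
\begin{align}
\max\big\{\norm{v^*-\bar w_n},\ \norm{v^{\pi_n'}-\bar w_n}\big\}&\le6\bar\eta H^{3/2}+4H\rho^n,\label{eq:main1}\\
\norm{v_n-\bar w_n}&\le12\eta H^{3/2}+4H\rho^n.\label{eq:main2}
\end{align}
\end{lemma}

\begin{proof}
Suppose that $v_0,\dots,v_{n-1}$ are accurate, which is vacuous for $n=0$. Since $\alpha\le\rho$ and $\bar\eta\le\eta$, Lemma~\ref{lem:noise} gives, for all $k\in[n]$,
\begin{equation}\label{eq:noise}
|\bar e_k|+\alpha^k\le2\bar\eta\psi+2\rho^k,\qquad |e_k|+|\bar e_k|+\alpha^k\le4\eta\psi+2\rho^k.
\end{equation}
Insert these bounds in Lemma~\ref{lem:prop}, with $u=v^{\pi_{k-1}'}$. Then Lemma~\ref{lem:tv}(a) applies to $d_k=|v^*-\bar w_k|$ and $d_k=|v^{\pi_k'}-\bar w_k|$ with $\theta=2\bar\eta$, and to $d_k=|v_k-\bar w_k|$ with $\theta=4\eta$. In each case $d_0\le H$, because $\bar w_0=v_0=0$. This proves \eqref{eq:main1} and \eqref{eq:main2}. Adding them and using \eqref{eq:standing},
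\[
\norm{v_n-v^*}\le18\eta H^{3/2}+8H\rho^n\le\sqrt H+8H\rho^n,
\]
so $v_n$ is accurate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonstat}]
Here $\bar\eta=\eta/\sqrt H$ and $\eta\le\varepsilon/(64H)$. On $\cE$, the bounds \eqref{eq:main1} and \eqref{eq:K} give
\[
\norm{v^*-v^{\pi_K'}}\le12\eta H+8H\rho^K\le\frac{20}{64}\,\varepsilon.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:last} (Near-optimality of the Last Policy)}

No further lemma is needed. The only additional term is the last change of $\bar w_k$, which \eqref{eq:main2} already controls.

\begin{proof}[Proof of Theorem~\ref{thm:last}]
Here $1-\alpha=H^{-2}$, $\bar\eta=\eta/H$, and $\eta\le\varepsilon/(64\sqrt H)$. We work on $\cE$, where all iterates are accurate and \eqref{eq:noise} holds for $k=K$. Since $\gamma\le\alpha$ and $\alpha(w_K-w_{K-1})=v_K-\bar w_K$, the bound \eqref{eq:main2} gives
\[
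\gamma\norm{\bar w_K-\bar w_{K-1}}\le(1-\alpha)\norm{v_K-\bar w_K}\le12\eta/\sqrt H+4\rho^K.
\]
Let $d:=|v^{\pi_K}-\bar w_K|$. Apply \eqref{eq:pol} with $u=v^{\pi_K}$, so that its left side is $d$. By the last display and \eqref{eq:noise},
\[
d\le\max_a\big(\gamma Pd+2\bar\eta\psi+12\eta/\sqrt H+6\rho^K\big).
\]
Lemma~\ref{lem:tv}(b) yields $d\le18\eta\sqrt H+6H\rho^K$. Adding the bound \eqref{eq:main1} on $\norm{v^*-\bar w_K}$ and using \eqref{eq:K},
\[
\norm{v^*-v^{\pi_K}}\le24\eta\sqrt H+10H\rho^K\le\frac{34}{64}\,\varepsilon.\qedhere
\]
\end{proof}

\begin{remark}[Finite $\beta$]\label{rem:beta}
For finite $\beta$, MDVI uses $\pi_k\propto\exp(\beta s_k)$ and $w_k=\beta^{-1}\log(A^{-1}\sum_ae^{\beta s_k})$; the factor $A^{-1}$ keeps $w_0=0$ and does not affect the policies. Both theorems still hold if $\kappa\log A\le\varepsilon/(100H)$. Indeed, this soft maximum satisfies \eqref{eq:nonexp}, so \eqref{eq:iter} is unchanged. Moreover, $\bar w_k$ is within $\kappa\log A$ of both $\max_a\bar s_k$ and $\pi_k\bar s_k$, so \eqref{eq:opt} and \eqref{eq:pol} gain the term $\kappa\log A\le\bar\eta\sqrt H\le\bar\eta\psi$. Using $\theta=3\bar\eta$ in place of $2\bar\eta$ changes $18$ to $21$ in the proof of Lemma~\ref{lem:main}, and the final bounds become $26\varepsilon/64$ and $40\varepsilon/64$.
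\end{remark}

\section{Conclusion}

The near minimax optimality of MDVI follows from a one-step comparison with the averaged iterate, a quadratic function of $v^*$, and a Bernstein bound used inductively. The same induction serves the non-stationary policy and the last policy, and it shows that the original ranges of $\varepsilon$ can be widened by a factor $\sqrt H$. The remaining restriction comes from the condition $M\ge64^2H^2\iota$ in \eqref{eq:standing}. We do not know whether MDVI remains optimal with smaller batches.

\appendix

\section{Proofs of Lemmas}

\subsection{Proof of Lemma~\ref{lem:prop} (Error Propagation)}\label{app:prop}

The updates give $s_k=\sum_{j=1}^k\alpha^{k-j}q_j$ and $w_{k-1}=\sum_{j=1}^k\alpha^{k-j}v_{j-1}$. Substituting $q_j=r+\gamma Pv_{j-1}+e_j$, we obtain
\begin{equation}\label{eq:average}
\bar s_k=(1-\alpha^k)r+\gamma P\bar w_{k-1}+\bar e_k.
\end{equation}
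Hence, for every $u\in\R^{\X}$,
\begin{equation}\label{eq:onestep}
|r+\gamma Pu-\bar s_k|\le\gamma P|u-\bar w_{k-1}|+|\bar e_k|+\alpha^k.
\end{equation}
Since $\bar w_k=\max_a\bar s_k=\pi_k\bar s_k$, combining \eqref{eq:onestep} with \eqref{eq:nonexp} proves \eqref{eq:opt} (take $u=v^*$) and \eqref{eq:pol}. Next,
\[
|v_k-\bar w_k|=\alpha|w_k-w_{k-1}|\le\max_a\alpha|s_k-s_{k-1}|=\max_a|q_k-\bar s_k|.
\]
As $q_k=r+\gamma Pv_{k-1}+e_k$, inequality \eqref{eq:onestep} with $u=v_{k-1}$ proves \eqref{eq:iter}. \qed

\subsection{Proof of Lemma~\ref{lem:tv} (Total Variance)}\label{app:tv}

Let $f:=H-v^*$, so that $0\le f\le2H$ and $\sigma(f)=\sigma(v^*)$. Fix any $(x,a)$; functions on $\X\times\A$ are evaluated at this pair. The inequality $v^*(x)\ge-1+\gamma Pv^*$ can be written as $f(x)\le(1-\gamma)\,2H+\gamma Pf$. By convexity of the square,
\[
f(x)^2\le(1-\gamma)\,4H^2+\gamma(Pf)^2=4H+\gamma P(f^2)-\gamma\sigma(v^*)^2.
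\]
Define $g:=3H^{3/2}-f^2/(4\sqrt H)$. Then $0\le g\le3H^{3/2}$, and
\begin{equation}\label{eq:barrier}
g(x)-\gamma Pg\ \ge\ 2\sqrt H+\frac{\gamma\sigma(v^*)^2}{4\sqrt H}\ \ge\ \sqrt H+\sqrt\gamma\,\sigma(v^*)\ \ge\ \psi,
\end{equation}
where the middle step is the AM--GM inequality. Thus $\max_a(\gamma Pg+\psi)\le g$.

For (a), we show that $d_k\le\theta g+4H\rho^k$. This holds for $k=0$. If it holds for $k-1$, then
\[
d_k\le\theta g+(4H\gamma+2\rho)\rho^{k-1}\le\theta g+4H\rho^k,
\]
because $4H(\rho-\gamma)\ge2\ge2\rho$.

For (b), the number $z:=\max_x(d-\theta g)(x)$ satisfies $z\le\gamma z+b$, so $z\le Hb$. \qed

\subsection{Proof of Lemma~\ref{lem:noise} (Concentration)}\label{app:noise}

Fix $k\in[K]$, a pair $(x,a)$, and $\omega\in\{0,\alpha\}$. Let $\chi_j$ be the indicator that $v_{j-1}$ is accurate. For $j\in[k]$ and $m\in[M]$, put
\[
Z_{j,m}:=\frac{(1-\omega)\,\omega^{k-j}}M\,\chi_j\,\gamma\big(v_{j-1}(y_{j,m,x,a})-Pv_{j-1}(x,a)\big),\qquad S:=\sum_{j,m}Z_{j,m}.
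\]
If $v_0,\dots,v_{k-1}$ are accurate, then $S=e_k(x,a)$ for $\omega=0$ and $S=\bar e_k(x,a)$ for $\omega=\alpha$. Reveal the samples of all state-action pairs in lexicographic order of $(j,m)$. Since $v_{j-1}$ and $\chi_j$ are determined before round $j$, the $Z_{j,m}$ are martingale differences.

Let $\phi:=\psi(x,a)+16H\rho^k\ge1$, a deterministic number. When $\chi_j=1$, we have $\norm{v_{j-1}}\le10H$. Also, by the triangle inequality for standard deviations and $1/2\le\rho<1$,
\[
\gamma\sigma(v_{j-1})(x,a)\le\gamma\sigma(v^*)(x,a)+\norm{v_{j-1}-v^*}\le\psi(x,a)+16H\rho^j\le\rho^{j-k}\phi.
\]
When $\chi_j=0$, we have $Z_{j,m}=0$. Since $\omega\le\rho^2$, in either case
\[
|Z_{j,m}|\le\frac{20H(1-\omega)}M,\qquad \E[Z_{j,m}^2\mid\text{past}]\le\frac{(1-\omega)^2\,\omega^{k-j}\phi^2}{M^2}.
\]
These deterministic variance bounds sum to at most $V:=(1-\omega)\phi^2/M$.

Take $\lambda:=\sqrt{\iota/V}$. Then $\lambda|Z_{j,m}|\le20H\eta\le1$ by \eqref{eq:standing}. Because $e^t\le1+t+t^2$ for $|t|\le1$, successive conditioning gives $\E e^{\pm\lambda S}\le e^{\lambda^2V}=e^\iota$. By Markov's inequality, with probability at least $1-2e^{-\iota}$,
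\[
|S|\le\frac{2\iota}\lambda=2\eta\sqrt{1-\omega}\,\phi\le2\eta\sqrt{1-\omega}\,\psi(x,a)+\frac{\rho^k}2,
\]
where the last step uses \eqref{eq:standing} again. Let $\cE$ be the event that this holds for all choices of $(k,x,a,\omega)$. By the union bound, its complement has probability at most $4KXAe^{-\iota}=\delta/4$. \qed

\end{document}
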